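# A Stegall principle for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that Ky Fan's inequality holds, for a residual set of linear perturbations, on every closed bounded convex set with the Radon–Nikodým property. The bifunction is assumed to vanish on the diagonal, to be convex in its second variable, weakly upper semi-continuous in its first, and *precompact*. The last condition is automatic on weakly compact sets, and for a minimization problem it means that the objective is bounded below. Neither monotonicity nor a triangle inequality is required. The result characterizes the Radon–Nikodým property. We apply it to variational inequalities, Nash equilibria and vector equilibria.

Keywords and phrases: equilibrium problems, Ky Fan inequality, variational principles, Radon–Nikodým property.
Mathematics Subject Classification 2020: 49J40, 46B22, 47H05, 91A10.

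## 1 Introduction

Given a set $C$ and a bifunction $f:C\times C\to\mathbb R$, the equilibrium problem reads:

$$\text{(EP)}\quad \text{find } \bar x\in C \text{ with } f(\bar x,y)\ge 0 \text{ for every } y\in C.$$

Its solutions are the *equilibrium points* of $f$. The formulation covers minimization, where $f(x,y)=h(y)-h(x)$, variational inequalities, where $f(x,y)=\langle Tx,y-x\rangle$, and Nash equilibria [3]. If $f$ takes values in a Banach space ordered by a closed convex pointed cone $K$, one asks instead that $f(\bar x,y)\notin -K\setminus\{0\}$ (problem (VEP)) or that $f(\bar x,y)\notin-\operatorname{int}K$ (problem (WVEP)).

The basic existence theorem is Ky Fan's inequality [14], later extended to pseudomonotone bifunctions [8]. In a Banach space it calls for weak compactness, and James' theorem shows that this is unavoidable even for linear objectives. Finet and Quarta [15] proposed to do without compactness by seeking *perturbed equilibrium principles*, in which a small perturbation of $f$ has an equilibrium point. They obtained a dense set of such perturbations, in the style of Deville, Godefroy and Zizler [12].

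Like Bianchi, Kassay and Pini [1], they assume *lower transitivity*: $f(z,x)\le f(z,y)+f(y,x)$. This keeps the theory close to minimization. In the scalar case it gives $f(x,y)\ge h(y)-h(x)$ with $h=f(x_0,\cdot)$; see [10] for this reduction. For a variational inequality on the whole space it forces $T$ to be constant. The problems that really need Ky Fan's theorem are therefore left out.

For minimization, linear perturbations suffice on a well-known class of sets [22].

**Theorem (Stegall Variational Principle).** *Let $C$ be a non-empty closed bounded convex subset of a Banach space $X$, with the Radon–Nikodým property. Let $h:C\to\mathbb R$ be lower semi-continuous and bounded below. Then $h+p$ attains a strong minimum on $C$ for all $p$ in a dense $G_\delta$ subset of $X^*$.*

We prove the corresponding statement for Ky Fan's inequality. Call $f$ *precompact* if, for each non-empty closed convex $D\subset C$ and each $\varepsilon>0$, some finite $A\subset D$ satisfies $\min_{y\in A}f(x,y)<\varepsilon$ for all $x\in D$. The following is a special case of Theorem 12.

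**Theorem.** *Let $C$ be as above. Let $f:C\times C\to\mathbb R$ be precompact, null on the diagonal, convex in its second variable and weakly upper semi-continuous in its first. Then there are a dense $G_\delta$ set $G\subset X^*$ and a norm continuous map $s:G\to C$ such that*

$$\forall p\in G,\ \forall y\in C,\qquad f(s(p),y)+p(y-s(p))\ge0 .$$

On a weakly compact set these are just Ky Fan's hypotheses, with $f(x,\cdot)$ convex. For minimization, the theorem gives the existence part of Stegall's principle for convex $h$.

To our knowledge no such generic result was available for non-monotone problems. Parametric variational principles either let the perturbation depend on the parameter [13] or solve the problem only for a residual set of parameters [23]. Neither is enough here, because the parameter is the unknown $\bar x$ itself. The generic principles of [16] concern supinf problems and bounded continuous perturbations. Another approach enlarges the notion of solution, for instance to finitely additive strategies [20]. Our proof also starts from generalized solutions, in the bidual, and shows that generically one of them belongs to $C$.

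Section 2 fixes the notation. Section 3 studies precompactness and a closedness condition that covers weakly upper semi-continuous, pseudomonotone and the usual monotone bifunctions.

Section 4 contains the two key results. A small linear perturbation expels the generalized solutions from any weak\* compact convex set at positive distance from $C$ (Proposition 10). On a Radon–Nikodým set, this property alone yields a generic selection with values in $C$ (Proposition 11).

Section 5 gives the main theorem and its converse (Corollary 13). For monotone bifunctions, precompactness is also necessary if the conclusion is to hold on all closed convex subsets (Corollary 14). Without the Radon–Nikodým property, or with only norm semi-continuity, the good perturbations remain dense but need not be residual (Proposition 15, Corollary 13 and Example 17). We end with existence results for operators, games and vector problems.

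## 2 Preliminaries and notation

In all that follows, $X$ is a real Banach space and $C\subset X$ is non-empty, closed, bounded and convex, of diameter $R$. We write $\hat C$ for its weak\* closure in $X^{**}$, which is weak\* compact and convex. Distances and diameters refer to the norm. A set is *residual* if it contains a dense $G_\delta$ set.

For $f:C\times C\to\mathbb R$ and a real function $g$ on $C$, put

$$f_g(x,y):=f(x,y)+g(y)-g(x).$$

The set of good linear perturbations is

$$\mathcal G(f):=\{p\in X^*: f_p \text{ has an equilibrium point}\}.$$

The bifunction $f$ is *diagonal null* if $f(x,x)=0$ for all $x$, and *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y$. It is a *Ky Fan bifunction* if it is diagonal null, each $f(x,\cdot)$ is convex, and each $f(\cdot,y)$ is upper semi-continuous (usc) for the norm topology. We write lsc for lower semi-continuous.

We use three known facts.

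- **(F1)** A Ky Fan bifunction on a norm compact convex set has an equilibrium point [14].
- **(F2)** The set $C$ has the Radon–Nikodým property (RNP) iff every $C$-valued martingale converges almost surely in norm [6, Chapter 2]. The RNP passes to closed convex subsets and finite products. It holds for weakly compact convex sets, and for closed bounded convex subsets of separable duals and of $\ell_1(I)$.
- **(F3)** If $C$ fails the RNP, it contains a non-empty closed convex set $D$ such that the functionals attaining their infimum on $D$ form a meagre subset of $X^*$ (Bourgain and Stegall; see [5] and [6, Theorem 3.5.5]).

## 3 Precompactness and closedness for bifunctions

**Definition 1.** *A bifunction $f:C\times C\to\mathbb R$ is **precompact** iff, for every non-empty closed convex $D\subset C$ and every $\varepsilon>0$, there is a finite set $A\subset D$ such that*

$$\forall x\in D,\ \exists y\in A:\quad f(x,y)<\varepsilon .$$

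For $f(x,y)=\|x-y\|$ this is the total boundedness of $C$. Hypotheses of this kind in game theory go back to Wald [24].

**Lemma 2.** *If $f$ is precompact and $g:C\to\mathbb R$ is convex, continuous and bounded, then $f_g$ is precompact.*

PROOF. Fix $D$ and $\varepsilon$. Only finitely many of the layers $\{x\in D:(k-1)\varepsilon<g(x)\le k\varepsilon\}$, $k\in\mathbb Z$, are non-empty. For each of these $k$, apply Definition 1 to the closed convex set $\{x\in D:g(x)\le k\varepsilon\}$ to get a finite set $A_k$. If $x$ is in the $k$-th layer, some $y\in A_k$ satisfies $f(x,y)<\varepsilon$, and also $g(y)-g(x)<\varepsilon$. So $\bigcup A_k$ works for $f_g$ and $2\varepsilon$. □

**Proposition 3.** *(a) If $C$ is weakly compact, $f$ is diagonal null and each $f(\cdot,y)$ is weakly usc, then $f$ is precompact.*

*(b) The bifunction $h(y)-h(x)$ is precompact iff $h$ is bounded below.*

PROOF. (a) The relatively weakly open sets $\{x\in D:f(x,y)<\varepsilon\}$, $y\in D$, cover $D$. Take a finite subcover.

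(b) Precompactness gives $h\ge\min_Ah-\varepsilon$ on $C$. Conversely, let $A$ consist of one point $y\in D$ with $h(y)<\inf_Dh+\varepsilon$. □

The next condition is stronger, but it is easy to check and stable under sums.

**Definition 4.** *A bifunction $f$ is **chain-free** iff there are no $\varepsilon>0$ and sequence $(x_n)\subset C$ such that*

$$f(x_n,x_m)\ge\varepsilon\quad\text{whenever } m<n. \tag{1}$$

**Proposition 5.** *Chain-free bifunctions are precompact, and the sum of two of them is chain-free. The following bifunctions are chain-free:*

*(i) $h(y)-h(x)$, where $h$ is bounded below;*

*(ii) a diagonal null $f$ such that $\{f(x,\cdot):x\in C\}$ is totally bounded for the uniform distance;*

*(iii) $\langle Tx,y-x\rangle$, where $T:C\to X^*$ is monotone and $T(C)$ is relatively weakly compact.*

PROOF. Suppose that Definition 1 fails for $D$ and $\varepsilon$. Take $x_1\in D$, and inductively take $x_n\in D$ witnessing the failure for $A=\{x_1,\dots,x_{n-1}\}$. This gives (1).

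If $f_1+f_2$ satisfies (1), Ramsey's theorem gives a subsequence along which $f_1$ or $f_2$ satisfies (1) with $\varepsilon/2$.

Now assume (1) in each of the three cases. In case (i), $h(x_n)\to-\infty$, which is impossible. In case (ii), there are $m<n$ with $\sup_y|f(x_n,y)-f(x_m,y)|<\varepsilon$, and $y=x_m$ contradicts (1).

In case (iii), pass to a subsequence such that $Tx_n\to u$ weakly and $\langle Tx_n,x_n\rangle\to\lambda$. Let $z\in\hat C$ be a weak\* cluster point of $(x_n)$. Letting $n\to\infty$ in (1) gives $u(x_m)-\lambda\ge\varepsilon$, hence $z(u)-\lambda\ge\varepsilon$. By monotonicity, (1) also gives $\langle Tx_m,x_m-x_n\rangle\ge\varepsilon$ for $m<n$. Thus $\langle Tx_m,x_m\rangle-z(Tx_m)\ge\varepsilon$, and $\lambda-z(u)\ge\varepsilon$ in the limit. This is a contradiction. □

Our continuity assumption is modelled on the operators of type (M) of Brezis [7].

**Definition 6.** *A bifunction $f$ is **weakly closed** iff the following holds for every $p\in X^*$. If a net $(x_\alpha)\subset C$ converges weakly to $x\in C$ and $\liminf f_p(x_\alpha,y)\ge0$ for all $y\in C$, then $x$ is an equilibrium point of $f_p$.*

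Recall that $f$ is *pseudomonotone* in the sense of Brezis if, whenever $x_\alpha\to x$ weakly in $C$ and $\liminf f(x_\alpha,x)\ge0$, we have $\limsup f(x_\alpha,y)\le f(x,y)$ for all $y$.

**Proposition 7.** *The bifunction $f$ is weakly closed in each of the following cases:*

*(i) each $f(\cdot,y)$ is weakly usc;*

*(ii) $f$ is pseudomonotone;*

*(iii) $f=m+k$, where $m$ and $k$ are Ky Fan bifunctions, $m$ is monotone, each $m(x,\cdot)$ is lsc, and each $k(\cdot,y)$ is weakly usc.*

PROOF. Let $p$, $(x_\alpha)$ and $x$ be as in Definition 6. Case (i) is contained in case (ii). In case (ii), the choice $y=x$ gives $\liminf f(x_\alpha,x)\ge0$. Hence $f(x,y)\ge\limsup f(x_\alpha,y)\ge-p(y-x)$ for all $y$.

Case (iii) is Minty's argument, in the form of [3]. We have $m(x_\alpha,y)\le-m(y,x_\alpha)$, and $m(y,\cdot)$ is weakly lsc. Therefore $m(y,x)\le k_p(x,y)$ for all $y$. Apply this to $y_t:=(1-t)x+ty$, $0<t<1$. By convexity,

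$$0=m(y_t,y_t)\le(1-t)\,m(y_t,x)+t\,m(y_t,y)\le t(1-t)\,k_p(x,y)+t\,m(y_t,y).$$

Divide by $t$ and let $t\to0$. Since $m(\cdot,y)$ is usc, we get $f_p(x,y)\ge0$. □

## 4 Asymptotic equilibrium points

For a non-empty finite set $A\subset C$ and $\varepsilon\ge0$, put

$$E(g,A,\varepsilon):=\{x\in C: f_g(x,y)\ge-\varepsilon\ \text{ for all } y\in A\}.$$

**Definition 8.** *For $p\in X^*$, the set of **asymptotic equilibrium points** of $f_p$ is*

$$S(p):=\bigcap_{A,\ \varepsilon>0}\overline{E(p,A,\varepsilon)}^{\,w^*}\subset\hat C .$$

*We call $f_p$ **finitely solvable** iff $E(p,A,\varepsilon)\neq\varnothing$ for all $A$ and all $\varepsilon>0$.*

These sets are directed downwards. By compactness, $f_p$ is finitely solvable iff $S(p)\ne\varnothing$.

**Lemma 9.** *(a) The graph of $S$ is closed in $(X^*,\|\cdot\|)\times(\hat C,w^*)$.*

*(b) If $f$ is a Ky Fan bifunction and $g$ is convex and continuous, then each $E(g,A,0)$ is closed and non-empty. In particular, $S(p)\neq\varnothing$ for all $p$.*

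*(c) If $f$ is weakly closed, every point of $S(p)\cap C$ is an equilibrium point of $f_p$.*

PROOF. (a) If $R\|q-p\|\le\varepsilon$, then $E(q,A,\varepsilon)\subset E(p,A,2\varepsilon)$. So $S(q)$ lies in the weak\* closure of $E(p,A,2\varepsilon)$ for all $q$ near $p$. As $A$ and $\varepsilon$ are arbitrary, the graph is closed.

(b) The bifunction $f_g$ is a Ky Fan bifunction. This gives closedness, and (F1) on $\operatorname{conv}A$ gives a point of $E(g,A,0)$.

(c) Let $x\in S(p)\cap C$. For each triple $\alpha=(A,\varepsilon,V)$, where $V$ is a weak neighbourhood of $x$, choose $x_\alpha\in E(p,A,\varepsilon)\cap V$. This net satisfies the assumptions of Definition 6. □

It remains to show that $S(p)$ generically meets $C$. Precompactness enters only through the next result.

**Proposition 10 (Expulsion of asymptotic equilibrium points).** *Let $f$ be precompact. Let $W\subset\hat C$ be non-empty, weak\* compact and convex, with $d:=\operatorname{dist}(W,C)>0$. Then $\{p\in X^*:S(p)\cap W=\varnothing\}$ is dense in $X^*$.*

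PROOF. Fix $p\in X^*$ and $t>0$, and put $\eta:=td/4$. By Lemma 2, there is a finite $A\subset C$ such that $\min_{y\in A}f_p(x,y)<\eta$ for every $x\in C$.

The weak\* compact convex sets $W-\operatorname{conv}A$ and $\frac{3d}4B_{X^{**}}$ are disjoint. Separating them gives $q\in X^*$ with $\|q\|=1$ and

$$\forall w\in W,\qquad w(q)>\max_Aq+\tfrac{3d}{4}. \tag{2}$$

Let $x\in E(p+tq,A,\eta)$, and choose $y\in A$ with $f_p(x,y)<\eta$. Then

$$-\eta\le f_p(x,y)+t\,q(y-x)<\eta+t\,q(y-x),$$

so $q(x)<\max_Aq+d/2$. Passing to the weak\* closure, $z(q)\le\max_Aq+d/2$ for every $z\in S(p+tq)$. By (2), $S(p+tq)$ misses $W$. □

Countably many sets $W$ of this kind need not cover $\hat C\setminus C$, so Baire's theorem does not apply directly. We work instead with a minimal submap of $S$.

Minimal maps were combined with the RNP by Christensen and Kenderov [11]. The idea of studying an RNP set through the weak\* compact convex sets at positive distance from it is due to Ghoussoub and Maurey [17]. The correction of an approximate martingale is as in Kunen and Rosenthal [21]. Note that $\hat C$, where the map takes its values, need not have the RNP.

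**Proposition 11 (Generic selection).** *Let $C$ have the RNP and let $\Omega$ be a Baire space. Let $S:\Omega\rightrightarrows(\hat C,w^*)$ have non-empty values and closed graph. Suppose that $\{p:S(p)\cap W=\varnothing\}$ is dense in $\Omega$ for every non-empty weak\* compact convex $W\subset\hat C$ with $\operatorname{dist}(W,C)>0$. Then there are a dense $G_\delta$ set $G\subset\Omega$ and a norm continuous map $s:G\to C$ with $s(p)\in S(p)$ for all $p\in G$.*

PROOF. (i) By Zorn's lemma and compactness of the values, $S$ contains a map $M$ that is minimal among those with closed graph and non-empty values. It has the following property.

(P) If $U\subset\Omega$ is open, $V\subset X^{**}$ is weak\* open and $M(U)\cap V\neq\varnothing$, then $M(U')\subset V$ for some non-empty open $U'\subset U$.

Indeed, removing $U\times V$ from the graph of $M$ leaves a strictly smaller closed set. By minimality, $M(p)\subset V$ for some $p\in U$. The set of such $p$ is open, because the graph is closed and $\hat C$ is compact.

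For a non-empty open set $U$, let $W(U)$ be the weak\* closed convex hull of $M(U)$. It meets $S(p)$ for every $p\in U$, so the hypothesis forces

$$\operatorname{dist}(W(U),C)=0. \tag{3}$$

(ii) We claim that every non-empty open set contains non-empty open sets whose images under $M$ have arbitrarily small diameter. Suppose not. Then there are a non-empty open set $U$ and $\varepsilon>0$ such that $\operatorname{diam}M(U')>4\varepsilon$ for every non-empty open $U'\subset U$. Put $W:=W(U)$. For $x\in C$ and $0<\delta<\varepsilon$, put

$$N(x,\delta):=\{y\in C:\operatorname{dist}(y,W)<\delta,\ \|y-x\|>\varepsilon\}.$$

We first show that $N(x,\delta)\ne\varnothing$ and that, for every norm-one $q\in X^*$,

$$\sup_{N(x,\delta)}q\ \ge\ \sup_Wq-\delta. \tag{4}$$

Let $\lambda<\sup_Wq=\sup_{M(U)}q$. By (P), there is a non-empty open $U_1\subset U$ such that $q>\lambda$ on $M(U_1)$. As $\operatorname{diam}M(U_1)>4\varepsilon$, there are $z\in M(U_1)$ and a norm-one $r\in X^*$ with $(z-x)(r)>2\varepsilon$. By (P) again, this strict inequality holds for all $z\in M(U_2)$, for some non-empty open $U_2\subset U_1$.

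Consequently, every $w\in W(U_2)\subset W$ satisfies $w(q)\ge\lambda$ and $\|w-x\|\ge2\varepsilon$. By (3), one such $w$ is at distance less than $\delta$ from a point $y\in C$. Then $y\in N(x,\delta)$ and $q(y)>\lambda-\delta$. This proves (4).

(iii) For $n\ge1$, put $\delta_n:=2^{-n}\varepsilon$ and $C_n:=\{x\in C:\operatorname{dist}(x,W)<\delta_n\}$. These sets are non-empty by (3). If $x\in C_n$ and $\|q\|=1$, then (4) gives

$$q(x)\le\sup_Wq+\delta_n\le\sup_{N(x,\delta_{n+1})}q+\delta_n+\delta_{n+1}.$$

By the Hahn–Banach theorem in $X$, the distance from $x$ to $\operatorname{conv}N(x,\delta_{n+1})$ is less than $2\delta_n$. So there is a finitely supported probability on $N(x,\delta_{n+1})\subset C_{n+1}$ whose barycentre is within $2\delta_n$ of $x$.

Use these probabilities as the transitions of a Markov chain $(\xi_n)$ starting from a point of $C_1$, with natural filtration $(\mathcal F_n)$. Each $\xi_n$ takes finitely many values in $C_n$, and

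$$\|\xi_{n+1}-\xi_n\|>\varepsilon,\qquad \|\mathbb E(\xi_{n+1}\mid\mathcal F_n)-\xi_n\|\le2\delta_n .$$

For fixed $n$, the sequence $\mathbb E(\xi_k\mid\mathcal F_n)$, $k\ge n$, has increments bounded by $2\delta_k$. It therefore converges uniformly to some $\zeta_n$ with $\|\zeta_n-\xi_n\|\le4\delta_n$. The sequence $(\zeta_n)$ is a martingale, and it takes values in $C$ because $C$ is closed and convex. But $\liminf\|\zeta_{n+1}-\zeta_n\|\ge\varepsilon$ almost surely. This contradicts (F2) and proves the claim.

(iv) Let $G_n$ be the union of all open sets $U$ with $\operatorname{diam}M(U)\le1/n$. It is open and, by the claim, dense. On $G:=\bigcap_nG_n$ the map $M$ is single-valued and norm continuous. Write $M(p)=\{s(p)\}$ for $p\in G$.

If $p\in G\cap U$ and $\operatorname{diam}M(U)\le1/n$, then $W(U)\subset s(p)+\frac1nB_{X^{**}}$. By (3), $\operatorname{dist}(s(p),C)\le1/n$. This holds for all $n$, and $C$ is norm closed in $X^{**}$. Hence $s(p)\in C$. □

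## 5 Applications

### 5.1 Perturbed equilibrium principles

We can now prove the main result. Its first part makes no convexity assumption on $f$.

**Theorem 12 (Stegall perturbed equilibrium principle).** *Let $C$ have the RNP, and let $f:C\times C\to\mathbb R$ be precompact and weakly closed.*

*(a) The set of $p\in X^*$ such that $f_p$ is finitely solvable but has no equilibrium point is meagre.*

*(b) If moreover $f$ is a Ky Fan bifunction, there are a dense $G_\delta$ set $G\subset X^*$ and a norm continuous map $s:G\to C$ such that $s(p)$ is an equilibrium point of $f_p$ for every $p\in G$.*

PROOF. By Lemma 9(a) and the compactness of $\hat C$, the set $F:=\{p:S(p)\ne\varnothing\}$ is closed. Let $\Omega$ be its interior, so that $F\setminus\Omega$ is nowhere dense. If $\Omega$ is empty, (a) follows.

Otherwise, Proposition 10 allows us to apply Proposition 11 to $S$ on $\Omega$. We get a norm continuous selection $s(p)\in S(p)\cap C$ on a dense $G_\delta$ subset of $\Omega$. By Lemma 9(c), $s(p)$ is an equilibrium point of $f_p$. This proves (a).

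In case (b), Lemma 9(b) gives $\Omega=X^*$. □

The assumption on $C$ cannot be weakened.

**Corollary 13.** *The set $C$ has the RNP iff $\mathcal G(f)$ is residual for every precompact, weakly closed Ky Fan bifunction $f$ on $C$.*

PROOF. Theorem 12 gives one implication. If $C$ fails the RNP, take $D$ as in (F3). Put $h:=\operatorname{dist}(\cdot,D)$ and $f(x,y):=h(y)-h(x)$. This is a precompact, weakly closed Ky Fan bifunction by Propositions 3 and 7.

Let $\|p\|<1$ and $x\in C\setminus D$. Some $y\in D$ satisfies $\|p\|\,\|y-x\|<h(x)$, and then $f_p(x,y)<0$. So any equilibrium point of $f_p$ lies in $D$, and it minimizes $p$ on $D$. Hence $\mathcal G(f)$ meets the open unit ball in a meagre set. □

For monotone problems, precompactness is also the exact condition.

**Corollary 14.** *Let $C$ have the RNP. Let $f$ be a monotone Ky Fan bifunction such that each $f(x,\cdot)$ is lsc. The following are equivalent:*

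*(i) $f$ is precompact;*

*(ii) for every non-empty closed convex $D\subset C$, the restriction of $f_p$ to $D\times D$ has exactly one equilibrium point for a residual set of $p$;*

*(iii) for every such $D$, this restriction has an equilibrium point for some $p$ of arbitrarily small norm.*

PROOF. Assume (i). By Proposition 7(iii), Theorem 12(b) applies on $D$ and gives $G$ and $s$. Let $p\in G$, and let $x$ be any equilibrium point of $f_p$ on $D$. For $q\in G$, add the inequalities $f_p(x,s(q))\ge0$ and $f_q(s(q),x)\ge0$. Monotonicity gives $(q-p)(s(q)-x)\le0$.

Given $r\in X^*$, choose $q_n\in G$ with $n(q_n-p)\to r$. The continuity of $s$ yields $r(s(p)-x)\le0$. As $r$ is arbitrary, $x=s(p)$. This proves (ii), which clearly implies (iii).

Assume (iii). Let $y$ be an equilibrium point of $f_p$ on $D$, with $R\|p\|<\varepsilon$. Then $f(x,y)\le-f(y,x)\le p(x-y)<\varepsilon$ for all $x\in D$. So $A=\{y\}$ satisfies Definition 1. □

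Density, unlike residuality, needs neither the RNP nor weak closedness. For minimization, the next statement is the Bishop–Phelps theorem [2] in its form for convex functions. For operators on reflexive spaces, it is close to the dense range results for quasimonotone maps [9]. The proof uses a series in the manner of Borwein and Preiss [4].

**Proposition 15.** *If $f$ is a precompact Ky Fan bifunction, then $\mathcal G(f)$ is dense in $X^*$.*

PROOF. By Lemma 2, it suffices to find, for each $\varepsilon>0$, some $p\in\mathcal G(f)$ with $\|p\|\le\varepsilon$. Put $t_n:=2^{-n}\varepsilon$ and $g_0:=0$. Using Lemma 2, choose inductively finite sets $A_1\subset A_2\subset\dots\subset C$ and functions $g_n$ such that

$$\forall x\in C,\quad\min_{y\in A_n}f_{g_{n-1}}(x,y)<\frac{t_n}n,\qquad g_n:=g_{n-1}+t_n\operatorname{dist}(\cdot,\operatorname{conv}A_n).$$

The limit $g:=\lim g_n$ is convex and $\varepsilon$-Lipschitz on $X$. Also $g\ge g_n$, and $g=g_{n-1}$ on $A_n$. So, for $x\in E(g,A_n,0)$ and $y\in A_n$,

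$$0\le f_g(x,y)\le f_{g_{n-1}}(x,y)-t_n\operatorname{dist}(x,\operatorname{conv}A_n).$$

Hence $E(g,A_n,0)$ lies within $1/n$ of the compact set $\operatorname{conv}A_n$.

By Lemma 9(b), the sets $E(g,A,0)$ form a filter base of closed sets. Any ultrafilter containing them is Cauchy, and its limit $\bar x$ belongs to all of them. Thus $g(\bar x)-g\le f(\bar x,\cdot)$ on $C$, with equality at $\bar x$.

The left side is concave and continuous on $X$, and the right side is convex. By the Hahn–Banach theorem, there is $p\in X^*$ such that $y\mapsto-p(y-\bar x)$ majorizes the left side on $X$ and minorizes the right side on $C$. The first inequality gives $\|p\|\le\varepsilon$. The second says that $\bar x$ is an equilibrium point of $f_p$. □

Neither of the two hypotheses from Section 3 can be omitted from Theorem 12(b).

**Example 16 (Precompactness is needed).** This is Wald's game [24]. Let $C:=\{x\in\ell_1:x\ge0,\ \sum x_i=1\}$ and

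$$f(x,y):=\sum_{i,j}\operatorname{sign}(i-j)\,x_iy_j .$$

The set $C$ has the RNP, and $f$ is a separately weakly continuous Ky Fan bifunction. Since $f(x,e_j)\to-1$ as $j\to\infty$, no $p$ with $\|p\|<1/2$ belongs to $\mathcal G(f)$.

**Example 17 (Weak closedness is needed, even in Hilbert space).** Let $C$ be the unit ball of $\ell_2$. Let $\varphi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$. Put

$$(Tx)_i:=\varphi\Big(\big(\textstyle\sum_{j\ge i}x_j^2\big)^{1/2}\Big)\,x_i,\qquad f(x,y):=\langle Tx,y-x\rangle .$$

The map $T$ is Lipschitz on $C$, so $f$ is a Ky Fan bifunction.

It is also chain-free. If (1) held, we could assume that $x_n\to z$ and $Tx_n\to u$ weakly, and that $\langle Tx_n,x_n\rangle\to\lambda$. Then (1) would give $\langle u,z\rangle\ge\lambda+\varepsilon$. But $(Tx_n)_i(x_n)_i\ge0$ for all $i$, so Fatou's lemma gives $\langle u,z\rangle\le\lambda$.

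On the unit sphere we have $\langle Tx,x\rangle\ge3/4$. Let $\|p\|<3/4$, and let $x$ be an equilibrium point of $f_p$. Taking $y=0$ shows that $\|x\|<1$, and therefore $p=-Tx$. This vector has finite support. So $\mathcal G(f)$, which is dense by Proposition 15, is meagre in a neighbourhood of $0$.

**Remark 18.** Let us compare Theorem 12(b) with [15, Theorem 14].

- Lower transitivity is no longer assumed.
- The perturbations are linear, and the good ones are residual rather than dense.
- We need a bounded convex domain with the RNP, convexity in $y$, and the hypotheses of Section 3. So Theorem 12 does not contain the result of [15], which applies to non-convex problems.

### 5.2 Existence results for operators, games and vector equilibria

**Theorem 19.** *Let $C$ have the RNP. Assume that:*

*(i) $h:C\to\mathbb R$ is convex and lsc;*

*(ii) $T_1:C\to X^*$ is monotone and norm-to-weak\* continuous, with relatively weakly compact range;*

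*(iii) $T_2:C\to X^*$ is weak-to-norm continuous, with relatively compact range.*

*Then, for a residual set of $p\in X^*$, there is $x\in C$ such that*

$$\forall y\in C,\qquad\langle T_1x+T_2x+p,\ y-x\rangle+h(y)-h(x)\ge0 .$$

PROOF. Put $m(x,y):=\langle T_1x,y-x\rangle+h(y)-h(x)$ and $k(x,y):=\langle T_2x,y-x\rangle$. These satisfy the assumptions of Proposition 7(iii). The function $h$ has a continuous affine minorant, so it is bounded below on $C$. By Proposition 5, $m+k$ is a sum of three chain-free bifunctions. Apply Theorem 12(b). □

On a reflexive space, bounded coercive pseudomonotone operators are onto [7]. Without reflexivity, the range of a coercive maximal monotone operator need not even be norm dense [18]. Theorem 12 gives the following substitute. It applies, for instance, to a coercive sum $T_1+T_2$ that satisfies (ii) and (iii) above on each ball.

**Theorem 20.** *Let the unit ball of $X$ have the RNP, and let $T:X\to X^*$ satisfy $\langle Tx,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. Suppose that, on each closed ball centred at $0$, $f(x,y):=\langle Tx,y-x\rangle$ is a precompact, weakly closed Ky Fan bifunction. Then $T(X)$ is residual in $X^*$.*

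PROOF. Given $n$, choose $\rho>0$ such that $\langle Tx,x\rangle>n\rho$ when $\|x\|=\rho$. Let $\|p\|<n$, and let $x$ be an equilibrium point of $f_{-p}$ on $\rho B_X$. Taking $y=0$ gives $\|x\|<\rho$, hence $Tx=p$. By Theorem 12(b), $\{p:\|p\|<n\}\setminus T(X)$ is meagre for each $n$. □

We turn to games. The perturbation of each player's cost will depend only on that player's own strategy. We write $x_{-i}$ for the strategies of the players other than $i$.

**Theorem 21.** *For $1\le i\le n$, let $C_i$ be a non-empty closed bounded convex subset of a Banach space $X_i$, with the RNP. Put $C:=\prod C_i$. Let $c_i:C\to\mathbb R$ be convex in $x_i$ and weakly usc in $x_{-i}$, and let $\sum c_i$ be weakly lsc. Suppose that the Nikaidô–Isoda bifunction*

$$f(x,y):=\sum_i\big(c_i(y_i,x_{-i})-c_i(x)\big)$$

*is precompact. Then, for a residual set of $(p_i)\in\prod X_i^*$, the game with costs $c_i(x)+p_i(x_i)$ has a Nash equilibrium.*

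*All the assumptions on the costs hold if $c_i(x)=h_i(x_i)+k_i(x)$, where $h_i$ is convex and lsc, and $k_i$ is convex in $x_i$ and weakly uniformly continuous on $C$.*

PROOF. The set $C$ has the RNP, and $f$ is a Ky Fan bifunction that is weakly usc in $x$. The equilibrium points of $f_p$ are the Nash equilibria of the perturbed game. So Theorem 12(b) applies.

For the last assertion, only precompactness needs comment. The functions $h_i$ contribute a bifunction of type (i) in Proposition 5. The functions $k_i$ contribute one of type (ii), because $C$ is totally bounded for the weak uniformity. □

A bounded matrix $(a_{ij})$ satisfies Grothendieck's *double limit condition* if $\lim_m\lim_na_{i_mj_n}=\lim_n\lim_ma_{i_mj_n}$ whenever both sides exist.

**Corollary 22.** *Let $I,J$ be non-empty sets and let $a,b$ be bounded $I\times J$ matrices. Suppose that $a$ satisfies the double limit condition and that the rows of $a+b$ form a totally bounded subset of $\ell_\infty(J)$. Then, for a residual set of $(u,v)\in\ell_\infty(I)\times\ell_\infty(J)$, the game with costs $a_{ij}+u_i$ and $b_{ij}+v_j$ has a Nash equilibrium in countably supported mixed strategies.*

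PROOF. Let $C$ be the product of the probability simplices of $\ell_1(I)$ and $\ell_1(J)$. Put

$$T_1(\mu,\nu):=(a\nu,-a^{t}\mu),\qquad T_2(\mu,\nu):=(0,(a+b)^{t}\mu).$$

The operator $T_1$ is skew, hence monotone. It is weakly compact by Grothendieck's criterion [19] and Krein's theorem on convex hulls. The operator $T_2$ is linear and compact. Theorem 19, with $h=0$, gives the required equilibria. □

Finally, we return to vector problems. As in [1], we state the hypotheses through a positive functional. The perturbations are now linear operators.

**Theorem 23.** *Let $C$ have the RNP. Let $Y$ be a Banach space ordered by a closed convex pointed cone $K$, and let $F:C\times C\to Y$. Suppose that $e^*\in Y^*\setminus\{0\}$ is non-negative on $K$ and that $e^*\circ F$ is a precompact, weakly closed Ky Fan bifunction. Then, for a residual set of $L\in\mathcal L(X,Y)$, problem (WVEP) for $F(x,y)+L(y-x)$ has a solution. If $e^*>0$ on $K\setminus\{0\}$, the same holds for (VEP).*

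PROOF. The map $L\mapsto e^*\circ L$ is a bounded linear surjection onto $X^*$, so it is open. The inverse image of the residual set $\mathcal G(e^*\circ F)$ is therefore residual. For $L$ in this inverse image, some $\bar x\in C$ satisfies

$$\forall y\in C,\qquad e^*\big(F(\bar x,y)+L(y-\bar x)\big)\ge0 .$$

The functional $e^*$ is strictly negative on $-\operatorname{int}K$, and in the second case on $-K\setminus\{0\}$. □
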